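# An upper bound for the log-partition function of Boltzmann machines and its approximation ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the log-partition function of a Boltzmann machine with arbitrary weights can be approximated in polynomial time. It is measured relative to the uniform distribution, so that no additive constant hides the error. One convex program, obtained from a quadratic bound for the Bernoulli log-likelihood, has ratio at most $3$ for Gaussian–Bernoulli restricted Boltzmann machines, $6.7$ for binary restricted and deep Boltzmann machines, and $O(\log d)$ for all Ising models on $d$ spins. Improving on the ratio $3$ is NP-hard. We also show that hyperplane rounding loses no entropy, which gives sharp constants for the unnormalized log-partition function.

## 1 Introduction

With their log-determinant relaxation, Wainwright and Jordan (2003) brought semidefinite programming to variational inference. In combinatorial optimization such relaxations come with worst-case ratios. Li and Risteski (2016) ask for the best worst-case guarantee for partition functions when nothing is assumed about the potentials, and they point out that none of the usual entropy approximations has one. Beyler and Bach (2024) leave guarantees open for their more recent bounds as well.

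We treat this question for binary variables. Let $u$ be the uniform distribution on $\{-1,1\}^d$. For symmetric $J$ and $h\in\mathbb R^d$ put

$$\Phi:=\log \mathbb E_u\exp\Big(h^TX+\tfrac12X^TJX\Big).$$

This is the normalization of Beyler and Bach. The partition function under counting measure satisfies $\log\mathcal Z=\Phi+d\log2$. A ratio for $\Phi$ implies the same ratio for $\log \mathcal Z$, but it is a much stronger requirement. At a phase transition $\Phi$ can change from order $1$ to order $d$, so an algorithm has to locate the transition.

There are three contributions:

1. We construct a convex upper bound for $\Phi$. Its ratio is at most $3$ for Gaussian–Bernoulli restricted Boltzmann machines (RBMs) and at most $2\log\chi+4.5$ for Ising models on $\chi$-colourable graphs.
2. We prove that $3$ is the exact threshold for Gaussian–Bernoulli RBMs unless $\mathrm P=\mathrm{NP}$. With a biased product measure in place of $u$, even the ratio $d^{1-\varepsilon}$ is NP-hard.
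3. We prove an approximate maximum entropy principle without loss of entropy. For $\log\mathcal Z$ and $h=0$ it gives the optimal ratio $\pi/2$ when $J\succeq0$, and the Grothendieck constant $K_G$ for binary RBMs.

The closest work is Li and Risteski (2016). They obtain the ratio $O(\log\chi)$ for $\log\mathcal Z$ after replacing the entropy by a constant. For $\Phi$, their relaxation can be wrong by a factor of order $d$. Our method starts from the bound of Sicks, Korn and Schwaar (2020) for the Bernoulli variational autoencoder (VAE).

Section 2 reviews earlier work and explains the link to the VAE. Section 3 states the results, section 4 compares the relaxations on an example, and section 5 lists what remains open. The proofs are in the supplementary material.

## 2 Background and related work

Variational methods rest on the Gibbs principle

$$\Phi=\max_q\mathcal L(q),\qquad \mathcal L(q):=\mathbb E_q\Big[h^TX+\tfrac12X^TJX\Big]-D_{KL}(q\,\|\,u).\tag{1}$$

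A lower bound for the divergence in terms of second moments therefore gives an upper bound for $\Phi$.

### 2.1 Related work: Variational bounds

The standard convex bounds are the log-determinant relaxation and the tree-reweighted bound (Wainwright, Jaakkola and Willsky, 2005). Beyler and Bach (2024) use the quantum entropy. For non-negative potentials, Cosson and Shah (2021) prove a ratio for the tree-reweighted method that grows polynomially with the degree. Jain, Koehler and Risteski (2019) bound the additive error of the mean-field approximation by $O(d^{2/3}\|J\|_F^{2/3})$.

Our bound uses the chain rule for entropy, as do Globerson and Jaakkola (2007). Bounds for binary conditional entropies by squared prediction errors appear in Ordentlich (2016).

### 2.2 Related work: Quadratic optimization

At zero temperature, (1) becomes a quadratic program over the cube. We borrow hyperplane rounding (Goemans and Williamson, 1995; Nesterov, 1998) and truncated Gaussian rounding (Megretski, 2001; Charikar and Wirth, 2004). From Alon et al. (2006) we take the device of bounding the truncation error by the relaxation itself. Our hardness proof starts from the $\ell_p$ Grothendieck problem (Kindler, Naor and Schechtman, 2010; Guruswami et al., 2016).

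The moment estimates of Latała (1999) describe quadratic forms in random signs up to a constant rescaling of $J$. Such a rescaling can change $\Phi$ by a factor of order $d$. To our knowledge, no polylogarithmic ratio for $\Phi$ was known for any of the model classes above.

### 2.3 Comparison of the Bernoulli VAE and the Boltzmann machine

Let $\sigma$ be the sigmoid function. For $x=\pm1$, Sicks et al. (2020) use the inequality

$$\log\sigma(2xy)+\log2=xy-\log\cosh y\ \ge\ xy-\tfrac12y^2,\tag{2}$$

which goes back to Böhning and Lindsay (1988). They take $y$ affine in a Gaussian latent variable and optimize in closed form. The result depends only on the first two moments of the data and is exact at the uniform distribution. An average log-likelihood never exceeds the negative entropy, so their result is also a lower bound for $D_{KL}(q\|u)$.

We carry this idea over in three steps:

- We predict each spin by an affine function $y$ of the preceding spins. Optimizing (2) gives $r/2$, where $r$ is the second moment of the best linear prediction.
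- We keep the remainder. Using the tangent form of (2) due to Jaakkola and Jordan (2000) improves $r/2$ to the function $\varphi(r)=r/2+r^2/12+\dots$ below.
- We round so that the energy and the term $r/2$ shrink by exactly the same factor. The remainder then pays for all other errors.

## 3 Theoretical results

We first define the bound and state its ratios. Then we turn to hardness and to the maximum entropy principle.

### 3.1 Assumptions and upper bound

We consider two classes of models.

In an **Ising model**, $J$ has zero diagonal. Then $\Phi=D_{KL}(u\|p)$, where $p$ is the model distribution. Its graph has vertices $0,\dots,d$, an edge $\{i,j\}$ if $J_{ij}\ne0$, and an edge $\{0,j\}$ if $h_j\neq0$.

In a **Gaussian–Bernoulli RBM**, $(X,Z)$ has density proportional to $\exp(x^T(Wz+h))$ with respect to $u\otimes\mathcal N(0,I_\kappa)$. Its log-normalizer is $\Phi$ with $J=WW^T$, diagonal included. This is again the divergence from the base measure to the model, and

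$$\Phi=\log\mathbb E_{Z\sim\mathcal N(0,I_\kappa)}\prod_{j=1}^d\cosh\big([WZ+h]_j\big).\tag{3}$$

Let $\mathcal C$ be the set of positive semidefinite matrices with unit diagonal, indexed by $0,\dots,d$. It contains the moment matrix $(\mathbb E_qX_iX_j)_{i,j}$ of every $q$, where $X_0:=1$. For $\Sigma\in\mathcal C$ define

$$\mathcal E(\Sigma):=\sum_{j\geq1}h_j\Sigma_{0j}+\frac12\sum_{i,j\ge1}J_{ij}\Sigma_{ij},\qquad r_j(\Sigma):=\sup_{a}\Big(2\sum_{i<j}a_i\Sigma_{ij}-\sum_{i,k<j}a_ia_k\Sigma_{ik}\Big).$$

If $\Sigma$ is the Gram matrix of $v_0,\dots,v_d$, then $r_j\in[0,1]$ is the squared length of the projection of $v_j$ onto the span of $v_0,\dots,v_{j-1}$.

A sign with mean $m$ has divergence $\varphi(m^2)$ from a uniform sign, where

$$\varphi(r):=\sum_{k\ge1}\frac{r^k}{2k(2k-1)}=\frac r2+\frac{r^2}{12}+\frac{r^3}{30}+\frac{r^4}{56}+\dots,\qquad\varphi(1)=\log2.$$

Our bound is

$$\widehat\Phi:=\max_{\Sigma\in\mathcal C}\big(\mathcal E(\Sigma)-D(\Sigma)\big),\qquad D(\Sigma):=\sum_{j=1}^d\varphi\big(r_j(\Sigma)\big).\tag{4}$$

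One Cholesky decomposition evaluates $D$. All statements hold for every ordering of the spins.

**Proposition 1.** *The objective in (4) is concave and $\Phi\le\widehat\Phi$. The entropy bound $d\log2-D(\Sigma)$ never exceeds the log-determinant entropy bound. For rational input from either class, $\widehat\Phi$ can be computed to relative error $\varepsilon$ in deterministic time polynomial in the input length and $1/\varepsilon$.*

The next two propositions are the central results.

**Proposition 2.** *For every Gaussian–Bernoulli RBM we have $\widehat\Phi\le3\Phi$. More precisely, a maximizer of (4) yields an explicit Gaussian $q$ on $\mathbb R^\kappa$ with*

$$\Phi\ \ge\ \sum_{j=1}^d\mathbb E_q\log\cosh\big([WZ+h]_j\big)-D_{KL}\big(q\,\|\,\mathcal N(0,I_\kappa)\big)\ \ge\ \frac{\widehat\Phi}{3}.$$

So Gaussian variational inference in the latent space also has ratio $3$. The constant is the kurtosis of the normal distribution.

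**Proposition 3.** *Suppose the graph of an Ising model can be properly coloured with $\chi\ge2$ colours. Then a maximizer of (4) yields an explicit distribution $q$ with*

$$\Phi\ \ge\ \mathcal L(q)\ \ge\ \frac{\widehat\Phi}{2\log\chi+4.5}.$$

Layered models need two colours for the layers and one for the vertex $0$. This gives the following.

**Corollary 1.** *For binary restricted and deep Boltzmann machines with arbitrary weights and biases, $\Phi\le\widehat\Phi\le6.7\,\Phi$. For every Ising model, $\Phi\le\widehat\Phi\le(2\log(d+1)+4.5)\,\Phi$.*

At zero temperature, $\widehat\Phi/\Phi$ becomes the semidefinite integrality gap, which can be of order $\log d$ (Alon et al., 2006). The logarithm is therefore needed for (4). By the same limit, any algorithm with ratio $(\log d)^c$ for a small enough $c>0$ would solve a quasi-NP-hard problem (Arora et al., 2005).

### 3.2 Optimality of the ratio

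To approximate $\Phi$ within $K$ means to output a number in $[\Phi,K\Phi]$.

**Proposition 4.** *For every $\varepsilon>0$ it is NP-hard to approximate $\Phi$ within $3-\varepsilon$. This holds for Gaussian–Bernoulli RBMs and for binary RBMs, already with $h=0$.*

One might hope to measure $\Phi$ from a different product distribution. The next result rules this out.

**Proposition 5.** *Fix a rational $\mu\in(-1,1)\setminus\{0\}$ and $\varepsilon>0$. Let $X$ consist of independent signs with mean $\mu$. Given $J\succeq0$, it is NP-hard to approximate*

$$\Phi_\mu:=\log\mathbb E\exp\big(\tfrac12(X-\mu\mathbf 1)^TJ(X-\mu\mathbf 1)\big)$$

*within $d^{1-\varepsilon}$.*

The reason lies in the Taylor remainder. For a uniform sign, the quadratic bound touches only at the origin. For a biased sign, the best quadratic bound touches at two points (Kearns and Saul, 1998), and these points can encode a Boolean variable.

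### 3.3 A maximum entropy principle without loss

Bethge and Berens (2007) observed that signs of Gaussians have nearly maximal entropy. Li and Risteski (2016) match given correlations up to a constant factor while retaining a constant fraction of the maximal entropy. The loss of entropy can be removed.

**Proposition 6.** *Let $\Sigma\in\mathcal C$, $g\sim\mathcal N(0,\Sigma)$ and $X_j:=\operatorname{sign}(g_0g_j)$, so that $\mathbb EX_iX_j=\frac2\pi\arcsin\Sigma_{ij}$. Then $H(X)\ge d\log2-D(\Sigma)$. In particular, $H(X)$ is at least the entropy of every distribution on $\{-1,1\}^d$ with moment matrix $\Sigma$.*

**Corollary 2.** *Let $h=0$. Then*

$$\log\mathcal Z\le\widehat\Phi+d\log2\le K\log\mathcal Z$$

*holds with $K=\pi/2$ if $J\succeq0$, and with the real Grothendieck constant $K=K_G$ for Ising models on bipartite graphs.*

For $\max_xx^TJx$, a ratio below $\pi/2$ is NP-hard when $J\succeq0$ (Briët, Regev and Saket, 2015). A ratio below $K_G$ is hard in the bipartite case under the Unique Games Conjecture (Raghavendra and Steurer, 2009). Scaling up $J$ transfers both statements to $\log\mathcal Z$, so both constants are optimal in this sense.

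## 4 Example

The relaxations can be compared by hand on the Curie–Weiss model, where $J=\frac\beta d(\mathbf 1\mathbf 1^T-I)$ and $h=0$. Fix $0<\beta<1$. Restoring the diagonal adds $\beta/2$ to both $\Phi$ and $\widehat\Phi$. Then (2), (3) and proposition 2 give

$$0<\Phi\le\widehat\Phi\le-\tfrac32\log(1-\beta)\qquad\text{for all }d\geq2.$$

The earlier upper bounds all grow linearly in $d$, as one feasible point shows in each case.

| Relaxation | Feasible point | Its bound on $\Phi$ is at least |
|---|---|---|
| Li–Risteski | $\Sigma=\mathbf 1\mathbf 1^T$ | $\beta(d-1)/2$ |
| Log-determinant | $\Sigma=I$ | $\frac d2\log(\pi e/6)$ |
| Tree-reweighted | means $0$, correlations $\tanh(\beta/2)$ | $(d-1)\log\cosh(\beta/2)$ |
| Quantum entropy, first level | $\Sigma=\mathbf 1\mathbf 1^T$ | $\beta(d-1)/2-\log(d+1)$ |

The example also shows why we keep the remainder. For $\beta=1+\delta$, lemma 2 below gives $\lim\Phi/d\le\frac34\delta^2$. With $r/2$ in place of $\varphi(r)$, the value of (4) divided by $d$ would be at least $\delta/2-o(1)$. The ratio would then be unbounded as $\delta\to0$.

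## 5 Conclusion and possible extensions

The quadratic bound behind the Bernoulli VAE, taken together with its remainder, gives a convex relaxation with a worst-case ratio at every temperature. For Gaussian–Bernoulli RBMs the approximation threshold of $\Phi$ is exactly $3$.

For binary RBMs we place the threshold between $3$ and $6.7$, and its exact value remains open. We make no claim about the accuracy of individual marginals. Categorical variables would be a natural next case.

## References

- Alon, N., Makarychev, K., Makarychev, Y., Naor, A. (2006). Quadratic forms on graphs. *Invent. Math.* 163.
- Anantharam, V., Bogdanov, A., Chakrabarti, A., Jayram, T. S., Nair, C. (2017). A conjecture regarding optimality of the dictator function under Hellinger distance. *ITA Workshop*.
- Arora, S., Berger, E., Hazan, E., Kindler, G., Safra, M. (2005). On non-approximability for quadratic programs. *FOCS*.
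- Bethge, M., Berens, P. (2007). Near-maximum entropy models for binary neural representations of natural images. *NIPS*.
- Beyler, E., Bach, F. (2024). Variational inference on the Boolean hypercube with the quantum entropy. arXiv:2411.03759.
- Böhning, D., Lindsay, B. (1988). Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Statist. Math.* 40.
- Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- Briët, J., Regev, O., Saket, R. (2015). Tight hardness of the non-commutative Grothendieck problem. *FOCS*.
- Charikar, M., Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*.
- Cosson, R., Shah, D. (2021). Quantifying variational approximation for log-partition function. *COLT*.
- Globerson, A., Jaakkola, T. (2007). Approximate inference using conditional entropy decompositions. *AISTATS*.
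- Goemans, M., Williamson, D. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.
- Guruswami, V., Raghavendra, P., Saket, R., Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12.
- Jaakkola, T., Jordan, M. (2000). Bayesian parameter estimation via variational methods. *Stat. Comput.* 10.
- Jain, V., Koehler, F., Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*.
- Kearns, M., Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Kindler, G., Naor, A., Schechtman, G. (2010). The UGC hardness threshold of the $L_p$ Grothendieck problem. *Math. Oper. Res.* 35.
- Kindler, G., O'Donnell, R., Witmer, D. (2015). Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167.
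- Latała, R. (1999). Tail and moment estimates for some types of chaos. *Studia Math.* 135.
- Li, Y., Risteski, A. (2016). Approximate maximum entropy principles via Goemans-Williamson with applications to provable variational methods. arXiv:1607.03360.
- Megretski, A. (2001). Relaxations of quadratic programs in operator theory and system analysis. *Oper. Theory Adv. Appl.* 129.
- Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.
- Ordentlich, O. (2016). Novel lower bounds on the entropy rate of binary hidden Markov processes. *ISIT*.
- Raghavendra, P., Steurer, D. (2009). Towards computing the Grothendieck constant. *SODA*.
- Sicks, R., Korn, R., Schwaar, S. (2020). A lower bound for the ELBO of the Bernoulli Variational Autoencoder. arXiv:2003.11830.
- Wainwright, M., Jaakkola, T., Willsky, A. (2005). A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory* 51.
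- Wainwright, M., Jordan, M. (2003). Semidefinite relaxations for approximate inference on graphs with cycles. *NIPS*.

## A Supplementary Material

Throughout, $\gamma$ is a standard normal variable.

### A.1 Proof of proposition 1

Each $r_j$ is a supremum of linear functions of $\Sigma$, and $\varphi$ is continuous, convex and increasing. Hence $D$ is convex and lower semicontinuous, and the maximum in (4) is attained.

Let $q$ have moment matrix $\Sigma$ and put $M_j:=\mathbb E_q[X_j\mid X_{<j}]$. This is the projection of $X_j$ onto all functions of $X_{<j}$, whereas $r_j$ is the squared norm of its projection onto the affine ones. So $\mathbb EM_j^2\ge r_j$. The chain rule and Jensen's inequality give

$$D_{KL}(q\|u)=\sum_j\mathbb E\varphi(M_j^2)\ge D(\Sigma).\tag{5}$$

With (1) we obtain $\Phi\le\widehat\Phi$.

The log-determinant entropy bound is

$$\tfrac12\log\det\big(\Sigma+\tfrac13\operatorname{diag}(0,I_d)\big)+\tfrac d2\log\tfrac{\pi e}2.$$

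Its case $d=1$ says $\log2-\varphi(r)\le\frac12\log\big(\frac{\pi e}2(\frac43-r)\big)$. The determinant is the product of the successive Schur complements, and the $j$-th of these is at least $1-r_j+\frac13$. Summing over $j$ proves the comparison.

For the computation, note that the objective equals $\frac12\operatorname{tr}J\ge0$ at $I$. By concavity, restricting to $(1-\varepsilon)\mathcal C+\varepsilon I$ retains at least $(1-\varepsilon)\widehat\Phi$. On this set the $r_j$ are rational functions with $r_j\le1-\varepsilon$, and the gradient of $D$ is bounded by a polynomial in $d$ and $1/\varepsilon$. The ellipsoid method thus reaches exponentially small additive error in polynomial time.

This is enough for a relative error. Let $\theta$ be the largest of the $|h_j|$ and the off-diagonal $|J_{ij}|$. Distinct monomials $X_iX_j$, $0\le i<j\le d$, are pairwise independent under $u$. Conditioning on the one that carries $\theta$ and applying Jensen's inequality gives $\Phi\ge\frac12\operatorname{tr}J+\log\cosh\theta$. So unless $J=0$ and $h=0$, the value is at least $2^{-\mathrm{poly}}$ in the input length. ∎

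### A.2 Proof of proposition 2

Put $\psi(v):=\log\cosh\sqrt v$. The Gibbs principle for one spin gives

$$\sqrt{vt}\le\psi(v)+\varphi(t)\qquad(v\ge0,\ 0\le t\le1).\tag{6}$$

**Passing to the latent space.** Let $\Sigma$ maximize (4). Let $\xi\in\mathbb R^d$ be Gaussian with $\mathbb E\xi_j=\Sigma_{0j}$ and $\mathbb E\xi_i\xi_j=\Sigma_{ij}$. Its covariance $C$ is a Schur complement of $\Sigma$, so $\xi$ exists. With an independent $\eta\sim\mathcal N(0,I_\kappa)$ define

$$Z:=W^T\xi+\eta,\qquad U:=WZ+h,\qquad v_j:=\mathbb EU_j^2,\qquad t_j:=\mathbb E\big[\mathbb E[\xi_j\mid Z,\xi_{<j}]^2\big].$$

The conditional variance of $\xi_j$ is $1-r_j$ given $\xi_{<j}$, and $1-t_j$ given $(Z,\xi_{<j})$. In particular $r_j\le t_j\le1$. By the chain rule, the mutual information of $\xi$ and $Z$ is

$$\mathcal I=\tfrac12\log\det(I_\kappa+W^TCW)=\tfrac12\sum_{j:\,r_j<1}\log\frac{1-r_j}{1-t_j}.$$

The power series shows $\varphi'(r)\le\frac1{2(1-r)}$. Therefore

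$$\sum_j\varphi(t_j)\le D(\Sigma)+\mathcal I.\tag{7}$$

Let $\Delta$ be the divergence of the law of $Z$ from $\mathcal N(0,I_\kappa)$. Then

$$\Delta=\tfrac12\mathbb E\|W^T\xi\|^2-\mathcal I,\qquad \mathbb E\,U^T\xi=\mathbb E\|W^T\xi\|^2+h^T\mathbb E\xi,$$

so that $\mathcal E(\Sigma)=\mathbb E\,U^T\xi-\Delta-\mathcal I$. Since $U_j$ is a function of $Z$, conditioning and the Cauchy–Schwarz inequality give $\mathbb EU_j\xi_j\le\sqrt{v_jt_j}$. From (6) and (7) we conclude

$$\widehat\Phi=\mathcal E(\Sigma)-D(\Sigma)\le\sum_j\psi(v_j)-\Delta.\tag{8}$$

**A scalar inequality.** Every Gaussian $V$, centred or not, with $\mathbb EV^2=v$ satisfies

$$\mathbb E\log\cosh V\ge\tfrac13\psi(3v).\tag{9}$$

Indeed, $\cosh y=\prod_{k\ge1}(1+y^2/a_k)$ with $a_k=\pi^2(k-\frac12)^2$. Hence

$$\rho(v):=\frac{\psi(v)}v=\sum_k\int_0^1\frac{d\lambda}{a_k+\lambda v}$$

is convex and decreasing. For $v>0$, apply Jensen's inequality under the measure weighted by $V^2/v$, and use $\mathbb EV^4\le3v^2$:

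$$\mathbb E\big[V^2\rho(V^2)\big]\ge v\,\rho\big(\mathbb EV^4/v\big)\ge v\,\rho(3v).$$

This is (9). The case $v=0$ is trivial.

**Shrinking towards the prior.** Let $q$ be the Gaussian with the same mean and covariance as the mixture $\frac13\operatorname{Law}(Z)+\frac23\mathcal N(0,I_\kappa)$. Gaussians maximize entropy for given moments and the divergence is convex, so $D_{KL}(q\|\mathcal N(0,I_\kappa))\le\Delta/3$.

Under $q$, the $j$-th entry of $Wz+h$ has second moment at least $v_j/3$. By (9), its expected $\log\cosh$ is at least $\psi(v_j)/3$. Together with (8) this proves the second inequality of the proposition. The first is the Gibbs principle applied to (3). ∎

### A.3 The divergence of a rounded Gaussian

Let $\Gamma,\Gamma'$ be independent standard Gaussians in $\mathbb R^k$, and write $P_rf(y):=\mathbb Ef(\sqrt r\,y+\sqrt{1-r}\,\Gamma')$.

**Lemma 1.** *Take $k$ independent samples from $\mathcal N(0,\Sigma)$ and let $G_j\in\mathbb R^k$ collect their $j$-th entries. Let $f_j:\mathbb R^k\to[-1,1]$ be odd. Given $G$, draw independent signs $Y_0,\dots,Y_d$ with means $f_j(G_j)$. Then the divergence of $Y$ from the uniform distribution is at most*

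$$\sum_{j=1}^d\mathbb E\varphi\big(P_{r_j}f_j(\Gamma)^2\big).$$

*The same bound holds for $(Y_j)_{j\ge1}$ and for $(Y_0Y_j)_{j\ge1}$.*

*Proof.* The divergence equals $\sum_{j\geq0}\mathbb E\varphi(\mathbb E[Y_j\mid Y_{<j}]^2)$, and the term $j=0$ vanishes. As $m\mapsto\varphi(m^2)$ is convex, conditioning also on $G_{<j}$ can only increase each term.

The signs $Y_{<j}$ depend only on $G_{<j}$ and independent noise, so the conditional mean becomes $\mathbb E[f_j(G_j)\mid G_{<j}]$. By Gaussian regression this has the law of $P_{r_j}f_j(\Gamma)$. The last claim follows from data processing. ∎

### A.4 Proof of proposition 3

**The rounding function.** Put $T^2:=2\log\chi+4$, $s:=T^{-2}$ and $f(y):=\max(-1,\min(1,y/T))$. Let $c_k$ be the coefficients of $f$ in the orthonormal Hermite basis. They vanish for even $k$. Set

$$w_1:=c_1^2,\qquad w_3:=\sum_{k\ge3}c_k^2>0,\qquad \alpha:=P(|\gamma|>T),\qquad\tau:=\mathbb E(|\gamma|-T)_+^2.$$

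Since $c_1=\mathbb Ef'(\gamma)$, we have $w_1=s(1-\alpha)^2$. Also $w_3\le\mathbb E(f(\gamma)-\gamma/T)^2=s\tau$.

For $y\ge0$, the density of $|\gamma|$ at $T+y$ is at most $0.108\,e^{-Ty}/\chi$. Hence

$$\alpha\le\frac{0.108}{\chi T},\qquad\chi\tau\le\frac{0.216}{T^3}.\tag{10}$$

From $\chi\ge2$ we get $T\ge2.32$, $s\le0.186$, $w_1\ge0.95s$ and $\chi w_3\le0.018s$.

Let $\Sigma$ maximize (4). In lemma 1 take $k=1$ and $f_j=f$, and let $q$ be the law of $X_j:=Y_0Y_j$.

**Divergence.** The function $P_rf$ is odd and $\sqrt{rs}$-Lipschitz. So $M:=P_rf(\gamma)$ satisfies $\mathbb EM^4\le3s^2r^2$ and $\mathbb EM^6\le15s^3r^3$. Moreover $\mathbb EM^2=\sum_kc_k^2r^k\le w_1r+w_3r^3$.

Because $\log2-\frac7{12}<0.11$, we have $\varphi(y)\le\frac y2+\frac{y^2}{12}+0.11y^3$ on $[0,1]$. Lemma 1 now gives

$$D_{KL}(q\|u)\le\sum_j\Big[\frac{w_1r_j}2+\frac{s^2r_j^2}4+\Big(1.65s^3+\frac{w_3}2\Big)r_j^3\Big].\tag{11}$$

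**Energy.** For $i\ne j$, Mehler's formula gives

$$\mathbb E_qX_iX_j=w_1\Sigma_{ij}+w_3R_{ij},\qquad R_{ij}:=w_3^{-1}\sum_{k\ge3}c_k^2\,\Sigma_{ij}^k.$$

As $J$ has zero diagonal, the mean energy under $q$ is $w_1\mathcal E(\Sigma)+w_3\mathcal E(R)$.

Let $v_j$ be Gram vectors of $\Sigma$. Assign to the colours unit vectors in $\mathbb R^{\chi-1}$ with mutual inner products $-1/(\chi-1)$, and let $n_j$ be the vector of the colour of $j$. Let $\Sigma'\in\mathcal C$ be the Gram matrix of

$$v_j':=n_j\otimes w_3^{-1/2}\bigoplus_{k\ge3}c_k\,v_j^{\otimes k}.$$

On every edge $\Sigma'_{ij}=-R_{ij}/(\chi-1)$, so $\mathcal E(R)=-(\chi-1)\mathcal E(\Sigma')$.

Let $V$ be the span of $v_0,\dots,v_{j-1}$. All $v_i'$ with $i<j$ lie in $\mathbb R^{\chi-1}\otimes\bigoplus_kV^{\otimes k}$. Projecting $v'_j$ onto this larger space shows

$$r_j(\Sigma')\le w_3^{-1}\sum_{k\ge3}c_k^2r_j^k\le r_j^3.$$

By convexity $\varphi(y)\le y\log2$. Since $\Sigma'$ is feasible in (4), it follows that

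$$\mathcal E(R)\ge-(\chi-1)\Big(\widehat\Phi+\log2\sum_jr_j^3\Big).\tag{12}$$

**Using the remainder.** Combining (11) and (12), and using $\frac12\le\log2$, we obtain

$$\mathcal L(q)\ge w_1\mathcal E(\Sigma)-(\chi-1)w_3\widehat\Phi-\sum_j\Big[\frac{w_1r_j}2+\frac{s^2r_j^2}4+\big(1.65s^3+\chi w_3\log2\big)r_j^3\Big].$$

For $r=r_j$, the last two terms in the bracket sum to at most $sr^2(0.047+0.07r)$. On the other hand,

$$w_1\Big(\varphi(r)-\frac r2\Big)\ge0.95\,sr^2\Big(\frac1{12}+\frac r{30}+\frac{r^2}{56}\Big)\ge sr^2\big(0.079+0.031r+0.016r^2\big).$$

The difference $0.032-0.039r+0.016r^2$ has negative discriminant and is therefore positive. So the $j$-th bracket is at most $w_1\varphi(r_j)$. As $\widehat\Phi\ge0$,

$$\mathcal L(q)\ge\big(w_1-(\chi-1)w_3\big)\widehat\Phi\ge s(1-2\alpha-\chi\tau)\widehat\Phi.$$

Finally, $T^2+\frac12\le1.1T^2$ and $T/\chi\le1.17$. With (10) this gives

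$$(2\alpha+\chi\tau)\big(T^2+\tfrac12\big)\le1.1\cdot0.216\,\Big(\frac T\chi+\frac1T\Big)<\tfrac12.$$

Hence $s(1-2\alpha-\chi\tau)\ge1/(T^2+\frac12)$, which is the claim. ∎

### A.5 Proofs of propositions 4 and 5

Let $I_\mu(s)$ be the divergence of a sign with mean $s$ from a sign with mean $\mu$. In particular $I_0(s)=\varphi(s^2)$.

**Lemma 2.** *Fix $\mu\in(-1,1)$. Split $nM$ independent signs with mean $\mu$ into $n$ blocks of size $M\geq2$, and let $S$ be the vector of block averages. If $F$ is a quadratic polynomial with coefficients of size $O(1)$, then*

$$\log\mathbb Ee^{MF(S)}=MV+O(n^2\log M),\qquad V:=\max_{s\in[-1,1]^n}\Big(F(s)-\sum_iI_\mu(s_i)\Big).$$

*Proof.* Each of the $M+1$ possible values $s$ of $S_i$ has probability between $e^{-MI_\mu(s)}/(M+1)$ and $e^{-MI_\mu(s)}$. This gives the formula with the maximum taken over the grid. Moving a maximizer to the nearest grid point changes $F$ by $O(n^2/M)$ and each $I_\mu$ by $O(\log M/M)$. ∎

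**Proof of proposition 4.** Guruswami et al. (2016) prove the following for fixed $2<p<\infty$. Given a symmetric $n\times n$ matrix $A$ with zero diagonal, it is NP-hard to approximate $\max_{\|y\|_p\le1}y^TAy$ within any constant below $(\mathbb E|\gamma|^p)^{2/p}$. We take $p=4$, where this constant is $\sqrt3$, and call the maximum $\omega$.

Scale $A\neq0$ so that $\max|A_{ij}|=1$. Then $1\le\omega\le n^2$. By padding with zeros we may assume that $n$ is large. Put

$$\delta:=n^{-3},\qquad J_0:=I+\delta A\succeq0,\qquad M:=n^{10},\qquad J:=J_0\otimes\tfrac1M\mathbf 1\mathbf 1^T\succeq0.$$

A rational $W$ with $WW^T=J$ is obtained from an $LDL^T$ decomposition by writing each pivot as a sum of rational squares. The energy is $MF(S)$ with $F(s)=\frac12s^TJ_0s$, so in lemma 2

$$V=\max_s\Big(\frac\delta2s^TAs-\sum_i\Big[\varphi(s_i^2)-\frac{s_i^2}2\Big]\Big).$$

The remainder satisfies $\frac{r^2}{12}\le\varphi(r)-\frac r2\le\frac{r^2}{12(1-r)}$. Writing $t=\|s\|_4^2$, the left inequality gives

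$$V\le\max_t\Big(\frac{\delta\omega t}2-\frac{t^2}{12}\Big)=\frac34\delta^2\omega^2.$$

Conversely, take $s=\sqrt{3\delta\omega}\,y$ for an optimal $y$. Then $s_i^2\le3/n$, and the right inequality gives $V\ge\frac34\delta^2\omega^2(1-O(1/n))$. By lemma 2,

$$\Phi=\tfrac34M\delta^2\omega^2\,\big(1+O(1/n)\big).$$

An approximation of $\Phi$ within $3-\varepsilon$ thus approximates $\omega$ within a constant below $\sqrt3$.

For binary RBMs, take two layers with energy $x^TJx'$. Since $J_0\succeq0$, we have $s^TJ_0s'\le F(s)+F(s')$, with equality at $s=s'$. The maximum in lemma 2 is then $2V$, and the same conclusion follows. ∎

**Proof of proposition 5.** We reduce from Exact Cover with non-empty sets. Let $B$ be the incidence matrix and let $A:=[B,-\mathbf 1]$ have $n$ columns. After duplicating sets, $A$ has at most $n$ rows, so $\|A\|\le n$. An exact cover exists if and only if $Ay=0$ for some non-zero $y\in\{0,1\}^n$.

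Put $\lambda:=2\varphi'(\mu^2)\ge1$. From $I_\mu(s)=\varphi(s^2)-\varphi(\mu^2)-\lambda\mu(s-\mu)$ and $\varphi''\ge\frac16$ we get

$$Q(s):=I_\mu(s)-\frac\lambda2(s-\mu)^2=\varphi(s^2)-\varphi(\mu^2)-\varphi'(\mu^2)(s^2-\mu^2)\ge\frac{(s^2-\mu^2)^2}{12},$$

and $Q(\pm\mu)=0$. Let $\delta:=\mu^2/(36n^3)$ and choose a rational $\lambda'\in[\lambda+\delta/2,\lambda+\delta]$. Define

$$J_0:=\lambda'I-n^{-2}A^TA\succeq0,\qquad J:=J_0\otimes\tfrac1M\mathbf 1\mathbf 1^T.$$

With $s_i=\mu(1-2y_i)$, the objective in lemma 2 becomes

$$2\mu^2\big((\lambda'-\lambda)\|y\|^2-n^{-2}\|Ay\|^2\big)-\sum_iQ(s_i).\tag{13}$$

If an exact cover exists, its vector $y$ gives $V\ge\mu^2\delta$.

Suppose none exists. Let $\hat y\in\{0,1\}^n$ be nearest to $y$, and put $z:=y-\hat y$ and $N:=n^{-2}\|Ay\|^2+\|z\|^2$. Since $|y_i(1-y_i)|\ge|z_i|/2$, we have $\sum_iQ(s_i)\ge\mu^4\|z\|^2/3$.

We also have $\|y\|^2\le6n^3N$. This is clear if $\hat y=0$. Otherwise $1\le\|A\hat y\|^2\le2n^2N$, and so $\|y\|^2\le2n+2\|z\|^2\le6n^3N$. Hence (13) is at most $(12\mu^2\delta n^3-\mu^4/3)N=0$.

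By lemma 2, $\Phi_\mu\ge M\mu^2\delta-O(n^2\log M)$ in the first case and $\Phi_\mu=O(n^2\log M)$ in the second. For $M=n^c$ with $c=c(\varepsilon)$ large, the gap exceeds $d^{1-\varepsilon}$, where $d=nM$. ∎

### A.6 Proofs of proposition 6 and corollary 2

**Proof of proposition 6.** By lemma 1 and (5), it suffices to show

$$\mathbb E\varphi(M^2)\le\varphi(r)\qquad\text{for }M:=P_r\operatorname{sign}(\gamma).\tag{14}$$

We pass through $\sqrt{1-M^2}$, an idea of Anantharam et al. (2017). The case $r=1$ is an equality. For $r<1$ put $a^2:=r/(1-r)$.

Given $\gamma$, the number $M^2$ is the standard Gaussian measure of the square $[-a|\gamma|,a|\gamma|]^2$. Comparing with the circumscribed disc gives $M^2\le1-e^{-a^2\gamma^2}$. Therefore

$$\mathbb E\sqrt{1-M^2}\ge\mathbb Ee^{-a^2\gamma^2/2}=\sqrt{1-r}.$$

The function $w\mapsto\varphi(1-w^2)$ has derivative $-t/\sinh t$ at $w=1/\cosh t$. So it is decreasing and concave on $[0,1]$, and Jensen's inequality yields (14). ∎

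**Proof of corollary 2.** The left inequality is proposition 1. Let $\Sigma$ maximize (4). Because $d\log2-D(\Sigma)\ge0$, it is enough to prove

$$\log\mathcal Z\ge\mathcal E(\Sigma)/K+d\log2-D(\Sigma).\tag{15}$$

Let $J\succeq0$. By the Schur product theorem, the entrywise arcsine satisfies $\arcsin\Sigma\succeq\Sigma$. The distribution of proposition 6 thus has mean energy at least $\frac2\pi\mathcal E(\Sigma)$, and (15) follows from (1).

For the bipartite case we use two known results.

- *Grothendieck's inequality in dual form.* For a finite set $N$ of unit vectors there are random functions $f,f':N\to\{-1,1\}$ with $\mathbb Ef(v)f'(w)=\langle v,w\rangle/K_G$ for all $v,w\in N$.
- *Borell's theorem* (Borell, 1985, in the form of Kindler, O'Donnell and Witmer, 2015). Among functions $F:\mathbb R^k\to\{-1,1\}$ with Gaussian mean zero, half-spaces maximize $\mathbb E\varphi(P_rF(\Gamma)^2)$. This quantity is the mutual information between the value of $F$ and a $\sqrt r$-correlated copy of its argument.

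Take a finite set $N=-N$ of unit vectors in $\mathbb R^k$ and an odd measurable map $\Pi:\mathbb R^k\setminus\{0\}\to N$ with $\|\Pi(y)-y/\|y\|\|\le\varepsilon$. We may take $f,f'$ odd, by applying the first result to one point of each antipodal pair.

With $G_j$ as in lemma 1, independent of $(f,f')$, put $X_j:=f(\Pi(G_j))$ on one side of the graph and $X_j:=f'(\Pi(G_j))$ on the other. Given $(f,f')$, lemma 1, Borell's theorem and (14) bound the divergence of $X$ from $u$ by $D(\Sigma)$. By convexity the bound also holds unconditionally.

On every edge, $\mathbb EX_iX_j=\mathbb E\langle\Pi(G_i),\Pi(G_j)\rangle/K_G$. By the law of large numbers this tends to $\Sigma_{ij}/K_G$ as $k\to\infty$ and $\varepsilon\to0$. Inserting the law of $X$ into (1) and passing to the limit gives (15). ∎
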